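\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Solved}{\mathrm{Solved}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\algname}{MV-DL}

\title{Two Moments Suffice for Pathwise-Budgeted LLM Routing:\\ The Minimax Value of Tail-Cost Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A router that serves a task stream under a fixed budget learns the charge of a call only after making it. We determine how much it must know in advance about the distribution of that charge. The benchmark is the optimal policy that knows every distribution, and the loss is the expected number of tasks forgone over $S$ steps. If charges have a bounded $p$th moment with $p\ge2$, a policy that knows only their means and variances loses $O(S^{1/p})$ tasks. If charges are bounded, it loses $O(\log S)$. The guarantee holds at every budget, allows retries and dependent tasks, and needs neither nondegeneracy nor a lower bound on the variances. For every finite $p$, no fixed number of continuous statistics improves the order $S^{1/p}$. In contrast, any single continuous statistic loses $\Omega(\sqrt S)$ tasks, and $2^K$ exceedance probabilities or quantiles lose $\Omega(S/2^K)$. Our policy plans in a Gaussian model and consults the true ledger only occasionally, adding a small random perturbation each time.
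\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Access to large language models (LLMs) is often sold as a fixed allowance, and service ends once the allowance is spent. The charge for a call depends on the length of a response that has not yet been generated. An operator who routes tasks among models must therefore decide what to predict about each charge before deciding how to use the prediction.

Qin, Yu, Zhang, and Zhang \cite{qin} formulate this problem under a halt-after-crossing budget. They argue that expected cost misses the risk of an early stop, and they predict the probabilities that a response exceeds each of $2^K$ lengths. They also show by example that a mean and an upper quantile together need not identify the best model. Their main theorem bounds the error of a one-step cost estimate. They leave open both a guarantee for an entire run and lower bounds that measure, in completed tasks, what finer cost information is worth.

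To see what is at stake, take $S$ tasks, a budget of $2S$, and two models that always succeed. The first charges $2$. The second charges $1$ or $3$ with equal probability. Always calling the first completes the stream, while always calling the second leaves order $\sqrt S$ tasks unserved. Variance therefore matters. One might expect skewness, kurtosis, and the far tail to matter in turn, especially because an informed router can steer its balance toward the states where they matter most. This raises the question we study: \textit{which features of the charge distributions must a router know in order to solve nearly as many tasks as one that knows them completely?}

The answer is the mean and the variance. Table~\ref{tab:main} summarizes our three contributions.

\begin{table}[h]
\centering
\caption{Worst-case number of tasks lost over $S$ steps when charges have a bounded $p$th moment.}
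\label{tab:main}
\small
\begin{tabular}{lll}
\toprule
Advance information about each charge & Tails & Minimax loss\\
\midrule
$2^K$ exceedance probabilities or quantiles & $1<p\le\infty$ & $\Omega(S/2^K)$\\
Mean and a fixed number of such thresholds & $1<p\le\infty$ & $\Omega(\sqrt S)$\\
Best single continuous statistic (the mean) & $1<p\le\infty$ & $\Theta(S^{\max\{1/p,1/2\}})$\\
Mean and variance & $2\le p<\infty$ & $\Theta(S^{1/p})$\\
Any fixed number of continuous statistics & $1<p<\infty$ & $\Omega(S^{1/p})$\\
Mean and variance & bounded & $O(\log S)$\\
\bottomrule
\end{tabular}
\end{table}

First, we give a policy, \algname{} (Mean--Variance planning with a Dithered Ledger), with an end-to-end guarantee against the full-information dynamic program. One policy works for all charge distributions that share the given means and variances and satisfy the moment bound. The guarantee does not depend on the budget, the number of models, or the number of task states. Forecast errors of size $\gamma$ add only $O(S\gamma)$ to the loss.

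Second, we show that the order $S^{1/p}$ is optimal for every finite $p$, even when the router may choose any fixed number of continuous statistics. Higher moments and conditional values at risk can improve the constant but not the exponent. For $p>2$, one statistic is strictly worse than two, so two is the exact number needed.

Third, we price the $K$-bit channel. At any fixed resolution its worst-case loss is linear in $S$, even if its probabilities are known exactly and its edges are chosen adaptively. On the other hand, one bit per warm-start call, taken at a random threshold, approaches the logarithmic guarantee as the warm sample grows.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the model and the minimax loss. Section~\ref{sec:policy} presents the policy and the ideas behind its analysis, and Section~\ref{sec:conclusion} lists what remains open. Formal statements and complete proofs appear in \ref{app:upper} and \ref{app:lower}.

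\paragraph{Notation.} We write $(z)_+=\max\{z,0\}$, and $Z$ is a standard normal variable. The density of $\sqrt tZ$ is $\varphi_t$, and $G_tf(y)=\E f(y+\sqrt tZ)$. Thus $G_sG_t=G_{s+t}$ and $\partial_tG_tf=\frac12(G_tf)''$. The letter $C$ denotes a universal constant that may change between occurrences.

\section{Literature Review}
\label{sec:related}

Three lines of research bear on our question. They concern allocation under a budget, decisions based on partial distributional information, and Gaussian approximation of control problems.

\subsection{Allocation and Routing under a Pathwise Budget}

Bandits with knapsacks \cite{bks} and their halt-after-crossing variant \cite{cayci} are usually analyzed through expected consumption. For stochastic knapsack, truncated mean sizes yield constant-factor approximations \cite{dgv}. Constant or logarithmic additive losses are known for re-solving and threshold policies under nondegeneracy or regularity conditions \cite{jasin,jiang}. In \cite{jiang}, a request's size is also seen before it is accepted. Our charges are seen afterward, our bounds are uniform over instances, and our benchmark is the dynamic program. The benchmark matters. If only the second model of the introductory example is available, the fluid relaxation already exceeds the optimum by order $\sqrt S$.

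\subsection{Decisions from Moments and Coarse Labels}

Optimization from two moments goes back to Scarf \cite{scarf}. Recent work emphasizes the limits of moment information. Barak et al.\ \cite{barak} give a stochastic knapsack instance in which knowing the first $k$ moments leaves a multiplicative gap. Cristi, Russo, and Zhang \cite{cristi} show that even the whole moment sequence can leave substantial ambiguity in pricing, newsvendor, and selection problems. We identify a broad class of sequential problems in which two moments are minimax sufficient. Our lower bound for general statistics applies the Borsuk--Ulam theorem as in the theory of nonlinear widths \cite{dhm}. The random thresholds in Corollary~\ref{cor:bit} are classical dithered quantization \cite{gray}.

\subsection{Gaussian Approximation of Controlled Systems}

Braverman, Gurvich, and Huang \cite{bgh} reduce a Bellman equation to the first two transition moments and bound the resulting optimality gap under regularity conditions. Yan, Wang, and Ying \cite{yan} use a Gaussian model to remove the square-root gap in degenerate restless bandits. Their horizon is fixed and their fluid optimum is unique.

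The closest error estimates concern Peng's central limit theorem, which treats a mean-zero controlled walk with a terminal payoff. For a Lipschitz payoff and a finite third moment, Krylov \cite{krylov} obtains an error of $O(S^{1/3})$ in our units. Song \cite{song} obtains $O(\log S)$ when the variances are bounded away from zero. Both results compare optimal values. Routing also involves controlled means, running rewards, a task state, and models with deterministic cost. Above all, closeness of optimal values does not produce one policy that is good for every compatible distribution.

Our proof uses Lindeberg replacement and Krylov's device of mollifying a value function \cite{krylov,shaking}. Estimating derivatives only along the controlled path is in the spirit of Evans's adjoint method \cite{evans}. The rates $S^{1/p}$ and $\log S$ are those of the Koml\'os--Major--Tusn\'ady approximation \cite{kmt}, where rare large jumps are also the obstruction. That coupling looks into the future and so does not transfer policies. We do not use it.

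\section{Problem Statement}
\label{sec:model}

We use the ledger and stopping rule of \cite{qin}. To isolate the value of cost information, we take the task process and the success probabilities as known.

\subsection{Tasks, Models, and Charges}

A finite set of states describes everything relevant to service except the ledger. The process starts at $x_0$. At a nonterminal state $x$, the router chooses an action $a$ from a finite set, and the next state $x'$ is drawn from $P(\cdot\mid x,a)$. The transition $e=(x,a,x')$ earns a reward $r_e\in[0,1]$ and incurs a charge drawn afresh from a law $\nu_e$. The router then observes the transition and the exact charge. Every path reaches a terminal state within $S\ge2$ steps. We pad shorter paths with idle steps that have no reward or charge.

For $1<p\le\infty$ and $L\ge1$, let $\mathcal I(S,p,L)$ be the class of such instances in which a charge $c\sim\nu_e$ satisfies
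\begin{equation}
c\ge r_e\quad\text{almost surely},\qquad \|c\|_p\le L\qquad\text{for every }e.
\label{eq:class}
\end{equation}
Here $\|c\|_p=(\E c^p)^{1/p}$, and $p=\infty$ means $c\le L$. The first condition fixes the monetary unit. It holds if every call costs at least one unit, for example through its prompt charge. We write $\mu_e$ and $\sigma_e^2$ for the mean and variance of $\nu_e$.

A stream of $T$ tasks with at most $H$ attempts each has $S=TH$. The state records the task, the attempt, and earlier outcomes, and abandonment is an action with zero charge. The state may contain the whole task history, so tasks need not be independent or stationary. Because $\nu_e$ depends on $x'$, a charge may be correlated with success. Any feature of a failed response that affects later calls, such as its contribution to the next prompt, must be included in $x'$. Its distribution is then part of the known kernel $P$.

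\subsection{Pathwise Budget and Objective}

Let $e_s$ and $c_s$ be the transition and charge at step $s$. Given a budget $B>0$, the balance is $b_s=B-\sum_{n\le s}c_n$. Step $s$ is executed only if $b_{s-1}>0$, so the call that crosses the budget is credited. The objective and the full-information benchmark are
\[
\Solved=\sum_{s=1}^S r_{e_s}\1\{b_{s-1}>0\},\qquad \OPT=\sup_\pi\E_\pi[\Solved],
\]
where $\pi$ ranges over nonanticipating, possibly randomized policies.

\subsection{Cost Summaries and Minimax Loss}

A \emph{summary} is a map $\Psi$ from charge laws to $\R^J$. A \emph{$\Psi$-router} selects its policy after seeing the instance with each $\nu_e$ replaced by $\Psi(\nu_e)$. It knows $S,p,L$, and $B$, and it still observes exact charges during service. Its minimax loss is
\[
\Loss_p(S,\Psi)=\inf_{\Psi\text{-routers}}\ \sup_{\mathcal I(S,p,L),\,B>0}\bigl(\OPT-\E[\Solved]\bigr).
\]

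A summary is \emph{continuous} if, on the laws supported by any given finite set, it is a continuous function of the probabilities. Examples include moments, exceedance probabilities at fixed edges, and conditional values at risk. A \emph{$J$-threshold summary} records the answers to $J$ successive questions. Each asks for an exceedance probability or a quantile, at an edge or level that may depend on earlier answers. Since a charge is affine in response length, exact knowledge of the $K$-bit heads of \cite{qin} is of this form with $J=2^K$.

\section{Methodology}
\label{sec:policy}

Let $2\le p<\infty$. The policy receives forecasts $\hat\mu_e\in[0,L]$ and $\hat v_e\in[0,L^2]$ with a known accuracy $\gamma\ge0$:
\begin{equation}
|\hat\mu_e-\mu_e|\le\gamma,\qquad |\hat v_e-\sigma_e^2|\le L\gamma.
\label{eq:forecast}
\end{equation}
Exact knowledge of two moments is the case $\gamma=0$. With universal constants $\kappa_1,\kappa_2\ge1$ fixed in the proof, the policy uses the scales
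\begin{equation}
\ell=LS^{1/p},\qquad \delta=\kappa_1(\ell+S\gamma),\qquad \varepsilon=\kappa_2\delta.
\label{eq:scales}
\end{equation}

\subsection{Overdraft Penalty}

The planner replaces the hard stop by a penalty. In the \emph{penalized problem}, service continues at a negative balance. Every nonterminal state also offers a \emph{quit} action that ends the process. Quit and idle steps have zero reward, charge, and forecasts. The payoff is
\begin{equation}
F=\sum_{s=1}^Sr_{e_s}+g(b_S),\qquad g(b)=\min\{b,0\},
\label{eq:soft}
\end{equation}
and its optimal expectation is $F^*$. The change costs at most one overshoot and makes all value functions $1$-Lipschitz in the balance.

\subsection{Gaussian Planner}

The planner groups steps into \emph{blocks}. A block ends when its forecast variances sum to at least $2\varepsilon^2$ or the process terminates. Since $\hat v_e\le\varepsilon^2$, the sum never exceeds $3\varepsilon^2$. Within a block, the planner deducts forecast means from a working balance $\hat b$ and accumulates forecast variance $v$. It treats the unobserved forecast error as Gaussian. For nonterminal $x$ and $v<2\varepsilon^2$, define
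\begin{align}
\Phi(x,\hat b,v)&=\max_a\sum_{x'}P(x'\mid x,a)\bigl[r_e+\bar\Phi(x',\hat b-\hat\mu_e,v+\hat v_e)\bigr],
\label{eq:dp}
\end{align}
where $e=(x,a,x')$ and
\[
\bar\Phi(x,\hat b,v)=
\begin{cases}
\E\, g(\hat b+\sqrt vZ),&x\text{ terminal},\\
\E\,\Phi(x,\hat b+\sqrt vZ,0),&x\text{ nonterminal and }v\ge2\varepsilon^2,\\
\Phi(x,\hat b,v),&\text{otherwise.}
\end{cases}
\]
The recursion adds two scalars to the task state.

\subsection{Dithered Ledger}

At the start of each block, the policy resets its working balance to the true balance plus a fresh perturbation. Fix an even, smooth probability density $\chi_1$ supported on $[-1,1]$. The perturbation has density $\chi(z)=\delta^{-1}\chi_1(z/\delta)$. Its purpose is to keep a discrete charge law from repeatedly landing on balances at which the Gaussian plan is unrepresentative.

\begin{algorithm}[h]
\caption{\algname{} policy.}
\label{alg:main}
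\begin{algorithmic}[1]
\Require Task process, budget $B$, forecasts $(\hat\mu_e,\hat v_e)$, and scales \eqref{eq:scales}.
\State Set $x\gets x_0$ and $b\gets B$.
\While{$x$ is nonterminal}
\State Draw $\zeta\sim\chi$ and set $\hat b\gets b+\zeta$ and $v\gets0$. \Comment{read the ledger}
\While{$x$ is nonterminal and $v<2\varepsilon^2$}
\State Take a maximizing action in \eqref{eq:dp} and observe $e=(x,a,x')$ and $c$.
\State Set $x\gets x'$, $b\gets b-c$, $\hat b\gets\hat b-\hat\mu_e$, and $v\gets v+\hat v_e$.
\EndWhile
\EndWhile
\end{algorithmic}
\end{algorithm}

In actual service, the run ends when the budget is crossed. If the planner quits earlier, any remaining mandatory calls are made arbitrarily.

\begin{theorem*}[Informal]
For $2\le p<\infty$, every instance in $\mathcal I(S,p,L)$, and every budget, \algname{} satisfies
\[
\OPT-\E[\Solved]\le C\bigl(\underbrace{pLS^{1/p}}_{\text{unknown shape}}+\underbrace{S\gamma}_{\text{forecast error}}\bigr).
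\]
For bounded charges, the first term becomes $L\log S$. For finite $p$, no continuous summary of fixed dimension has minimax loss $o(S^{1/p})$.
\end{theorem*}

Theorems~\ref{thm:upper} and~\ref{thm:minimax} give the formal statements. The upper bound would be routine if the value function had small third derivatives. It need not, because optimal actions switch and some actions have no noise. Smoothing at scale $\delta$ and using worst-case derivative bounds gives an error of $\delta+S/\delta^2$ for bounded charges, which stops at $S^{1/3}$.

We instead follow the whole value function as seen from the current balance. Roughness of this function can be removed only by taking actions that are suboptimal at nearby balances. The total of that suboptimality is limited, because shifting the initial budget by $y$ changes the payoff by at most $|y|$. Lemma~\ref{lem:smooth} turns these two facts into a bound on accumulated roughness at every scale, and Lemma~\ref{lem:replace} converts it into a Gaussian replacement bound. For \algname{}, the dither then bounds the accumulated suboptimality by a fraction of itself plus the target error.

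\begin{remark}
The quantity $LS^{1/p}$ bounds the expected largest charge in the stream. Information beyond two moments is therefore worth about as much as one extreme call, however many decisions it could influence. This agrees with the reversal examples of \cite{qin}, in which one call can cost the entire budget.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For every finite moment order, we have determined the minimax order of the loss from describing each charge by a fixed number of continuous statistics. The mean is order-optimal when $p\le2$. When $p>2$, adding the variance improves the exponent from $1/2$ to $1/p$, and further statistics leave it unchanged. A fixed grid of exceedance probabilities leaves a linear loss because it does not determine the mean.

\emph{Future work.} For bounded charges, we do not know whether the factor $\log S$ can be reduced. Our constants are not optimized, and we have not tested the policy numerically. Forecasts are treated as inputs, so learning them from selected calls during service remains a separate problem. Several simultaneous budgets would need a new idea, because a block may then accumulate variance in only some directions.

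\newpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}

\section{Proof of the Performance Guarantee}
\label{app:upper}

We first state the guarantee and remove the stopping rule. We then prove two estimates that hold under any policy. These are applied once to bound the optimum and once to analyze \algname{}.

\subsection{Formal Performance Theorem}

\begin{theorem}[Two moments suffice]
\label{thm:upper}
There are universal constants $\kappa_1,\kappa_2,C$ with the following property. Let $2\le p<\infty$, and take any instance in $\mathcal I(S,p,L)$, any $B>0$, and any forecasts satisfying \eqref{eq:forecast}. Then Algorithm~\ref{alg:main} satisfies
\[
\OPT-\E[\Solved]\le C\bigl(pLS^{1/p}+S\gamma\bigr).
\]
On $\mathcal I(S,\infty,L)$, running it with $p=\max\{2,\log S\}$ gives the bound $C(L\log S+S\gamma)$.
\end{theorem}

Throughout this section, put $\Delta=\delta+p\ell$. Until the final assembly of the proof, no constant $C$ depends on $\kappa_1$ or $\kappa_2$. Note that $L\le\ell\le\delta\le\varepsilon$.

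\begin{lemma}
\label{lem:soft}
For $1<p\le\infty$, we have $\OPT\le F^*+LS^{1/p}$. Any policy for the penalized problem, run until the budget is crossed, satisfies $\E[\Solved]\ge\E F$.
\end{lemma}

\begin{proof}
Follow any routing policy and quit after the crossing step. The overdraft is at most $\max_sc_s$. Its expectation is at most $(\sum_s\E c_s^p)^{1/p}\le LS^{1/p}$, or $L$ if $p=\infty$. This proves the first claim. For the second, the rewards earned after the crossing step are at most the charges incurred after it, by \eqref{eq:class}. Those charges are at most the final overdraft. Hence $F\le\Solved$ on every path.
\end{proof}

\subsection{Value Profiles and Accumulated Roughness}

A \emph{profile sequence} consists of a filtration
$\calF_0\subset\calF_1^-\subset\calF_1\subset\dots\subset\calF_S^-\subset\calF_S$
with $\calF_0$ trivial, random $1$-Lipschitz functions $f_n,h_n:\R\to\R$ with integrable values, and random variables $v_n\ge0$ and $\xi_n$ with $\E\xi_n^2<\infty$. The pair $(h_n,v_n)$ is $\calF_n^-$-measurable, and $(f_n,\xi_n)$ is $\calF_n$-measurable. Writing $d_n=\E[\xi_n\mid\calF_n^-]$ and $\theta_n=\E[\xi_n^2\mid\calF_n^-]-v_n$, we require
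\begin{gather}
f_n(y)=h_n(y-\xi_n),\qquad A_n:=f_{n-1}-\E[G_{v_n}h_n\mid\calF_{n-1}]\ge0,
\label{eq:profile}\\
\textstyle\sum_n|d_n|\le\delta,\qquad \sum_n|\theta_n|\le\delta^2.
\label{eq:bias}
\end{gather}
In our applications, $f_n(y)$ is the reward so far plus the Gaussian value of continuing with $y$ extra units of budget. The variable $\xi_n$ is the forecast error of a charge, and $A_n(y)$ is the suboptimality of the chosen action at the shifted balance. Define
\[
\alpha(y)=\sum_n\E(\chi*A_n)(y),\qquad \bar\alpha=\sup_y\{\alpha(y)-3|y|\}\ge\alpha(0)\ge0.
\]
For $R\ge\delta$, the function $\exp(-|\cdot|/R)$ is at most $3$ times its convolution with $\chi$. Since $A_n\ge0$, it follows that
\begin{equation}
\sum_n\E\int\frac{e^{-|z-y|/R}}{R}A_n(z)\,dz
\le3\int\frac{e^{-|z-y|/R}}{R}\alpha(z)\,dz
\le C(R+|y|+\bar\alpha).
\label{eq:average}
\end{equation}

Call $k$ a \emph{kernel of scale} $R\ge\delta$ if $k=\varphi_{R^2}$ or $k=G_{R^2-\delta^2}\chi$. Such a kernel satisfies
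\begin{equation}
|k^{(i)}(z)|\le CR^{-1-i}e^{-|z|/R},\qquad 0\le i\le7.
\label{eq:kernel}
\end{equation}
For the second type, place the derivatives on the Gaussian factor when $R^2\ge2\delta^2$ and on $\chi$ otherwise. Consequently, for every $1$-Lipschitz $f$,
\begin{equation}
\sup|(k*f)^{(i)}|\le CR^{1-i},\qquad 1\le i\le7.
\label{eq:crude}
\end{equation}
The next lemma is the main estimate. Its right side has no explicit dependence on the number of steps.

\begin{lemma}[Accumulated roughness]
\label{lem:smooth}
Let $k$ be a kernel of scale $R\ge\delta$. If a profile sequence has $v_n\le3R^2$ for all $n$, then for every $y$,
\[
\sum_n\E\bigl[v_n|(k*h_n)^{(5)}(y)|\bigr]\le CR^{-3}(R+|y|+\bar\alpha).
\]
\end{lemma}

\begin{proof}
Fix $y$. For $t\ge0$, the function $k_t=G_tk$ is a kernel of scale $R_t=\sqrt{R^2+t}$. Define
\begin{gather*}
M_tf(z)=\sup_{|s|\le R}|(k_t*f)^{(7)}(y+z+s)|,\qquad \Omega(t,z)=7R^2+2t-z^2,\\
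N(f)=\int_0^\infty\!\!\int_\R\Omega(t,z)_+\,M_tf(z)\,dz\,dt.
\end{gather*}
The functional $N$ is a seminorm. Its weight is at most $7R_t^2$ and vanishes for $|z|\ge\sqrt7R_t$. If $f$ is $1$-Lipschitz, \eqref{eq:crude} gives $M_tf\le CR_t^{-6}$, so
\begin{equation}
N(f)\le C\int_0^\infty R_t^{-3}\,dt\le C/R.
\label{eq:Nbound}
\end{equation}

We compare the effect on $N$ of a Gaussian convolution with that of the random shift. Fix $n$ and drop it from $h,v,\xi,d,\theta$. Since $M_t(G_vh)=M_{t+v}h$, a change of variable in $t$ gives
\begin{equation}
N(G_vh)\le\iint(\Omega-2v)_+M_th.
\label{eq:heat}
\end{equation}
Since $M_tf_n(z)=M_th(z-\xi)$, a change of variable in $z$ gives $N(f_n)=\iint\Omega(t,z+\xi)_+M_th(z)$. By Jensen's inequality,
\[
\E[\Omega(t,z+\xi)_+\mid\calF_n^-]\ge(\Omega-v-2zd-\theta)_+
\ge(\Omega-v)_+-(2|z||d|+|\theta|)\1\{\Omega>0\}.
\]
Integrate against $M_th$, using $M_th\le CR_t^{-6}$ in the last term. This yields
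\begin{equation}
\E[N(f_n)\mid\calF_n^-]\ge\iint(\Omega-v)_+M_th-C\bigl(|d|R^{-2}+|\theta|R^{-3}\bigr).
\label{eq:shift}
\end{equation}

The weight in \eqref{eq:shift} dominates that in \eqref{eq:heat}. For $|z|\le R$ we have $\Omega\ge6R^2\ge2v$, so the two weights differ by exactly $v$. For these $z$ we also have $M_th(z)\ge|(k_t*h)^{(7)}(y)|$. The heat equation and \eqref{eq:crude} give
\[
\int_0^\infty(k_t*h)^{(7)}(y)\,dt=-2(k*h)^{(5)}(y).
\]
Therefore
\[
\E[N(f_n)\mid\calF_n^-]\ge N(G_vh)+4Rv|(k*h)^{(5)}(y)|-C\bigl(|d|R^{-2}+|\theta|R^{-3}\bigr).
\]
By \eqref{eq:profile} and the triangle inequality, $N(f_{n-1})\le N(A_n)+\E[N(G_vh)\mid\calF_{n-1}]$. Take expectations and sum over $n$. Using \eqref{eq:bias}, \eqref{eq:Nbound}, and $\delta\le R$, we obtain
\[
4R\sum_n\E\bigl[v_n|(k*h_n)^{(5)}(y)|\bigr]\le C/R+\sum_n\E N(A_n).
\]

Finally, \eqref{eq:kernel} and \eqref{eq:average} at scale $R_t$ give
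$\sum_n\E M_tA_n(z)\le CR_t^{-7}(R_t+|y|+|z|+\bar\alpha)$. Hence
\[
\sum_n\E N(A_n)\le C\int_0^\infty R_t^{-4}(R_t+|y|+\bar\alpha)\,dt\le CR^{-2}(R+|y|+\bar\alpha).
\]
Division by $4R$ completes the proof.
\end{proof}

\subsection{Gaussian Replacement}

\begin{lemma}
\label{lem:replace}
Let $\kappa_1$ be a sufficiently large universal constant. Suppose a profile sequence has $v_n\le L^2$ and $\E[|\xi_n|^p\mid\calF_n^-]\le(2L)^p$ for all $n$. Put $\Gamma=f_0(0)-\E f_S(0)$. Then $\bar\alpha$ is finite, and
\[
\bar\alpha\le2\alpha(0)+C\Delta,\qquad -C\Delta\le\Gamma\le2\alpha(0)+C\Delta.
\]
\end{lemma}

\begin{proof}
Fix $y$, let $w_n=\chi*h_n$, and take $Z$ independent of $\calF_S$. Convolving \eqref{eq:profile} with $\chi$ and summing gives
\[
\alpha(y)=(\chi*f_0)(y)-\E(\chi*f_S)(y)+\sum_n\E\bigl[w_n(y-\xi_n)-w_n(y-\sqrt{v_n}Z)\bigr].
\]
The first two terms together differ from $\Gamma$ by at most $2|y|+2\delta$. Define the Taylor remainder
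\[
\calT\psi(z)=\psi(y-z)-\psi(y)+z\psi'(y)-\tfrac12z^2\psi''(y),
\]
which satisfies
\begin{equation}
|\calT\psi(z)|\le z^2\sup|\psi''|,\qquad
|\calT\psi(z)|\le z^2\int_{|t|\le|z|}|\psi'''(y+t)|\,dt.
\label{eq:taylor}
\end{equation}
The linear and quadratic Taylor terms contribute $\sum_n\E[-d_nw_n'(y)+\frac12\theta_nw_n''(y)]$ to the sum. By \eqref{eq:bias} and \eqref{eq:crude}, this is at most $C\delta$ in absolute value. Thus
\begin{equation}
|\alpha(y)-\Gamma|\le2|y|+C\delta+\mathcal E(y),\qquad
\mathcal E(y)=\sum_n\E\bigl[|\calT w_n(\xi_n)|+|\calT w_n(\sqrt{v_n}Z)|\bigr].
\label{eq:identity}
\end{equation}
The first bound in \eqref{eq:taylor} gives $\mathcal E(y)\le CSL^2/\delta$. Hence $\bar\alpha$ is finite.

To bound $\mathcal E$ more sharply, we separate scales. Put $w_{n,R}=G_{R^2-\delta^2}w_n$ and $\psi_{n,R}=w_{n,R}''$. The heat equation gives
\begin{equation}
w_n=w_{n,S\delta}-\int_\delta^{S\delta}\psi_{n,R}\,R\,dR.
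\label{eq:decomp}
\end{equation}
The first term contributes at most $CSL^2/(S\delta)\le CL$ to $\mathcal E(y)$. For the integrand, \eqref{eq:crude} gives $|\psi_{n,R}''|\le CR^{-3}$ and $|\psi_{n,R}'''|\le CR^{-4}$. Lemma~\ref{lem:smooth} and \eqref{eq:bias} then give
\begin{equation}
\sum_n\E\bigl[(v_n+|\theta_n|)|\psi_{n,R}'''(y+t)|\bigr]\le CR^{-3}(R+|y|+|t|+\bar\alpha).
\label{eq:third}
\end{equation}

Consider first the actual errors. At scale $R$, truncate them at $\tau_R=2\ell(\delta/R)^{1/(2p)}\le2R$. The moment assumption yields
\[
\sum_n\E[\xi_n^2\1\{|\xi_n|>\tau_R\}]\le(2\ell)^p\tau_R^{2-p}\le4\ell^2(R/\delta)^{1/2}.
\]
Use the second bound in \eqref{eq:taylor} when $|\xi_n|\le\tau_R$ and the first otherwise. Since $\psi_{n,R}$ is $\calF_n^-$-measurable, \eqref{eq:third} implies
\[
\sum_n\E|\calT\psi_{n,R}(\xi_n)|\le CR^{-3}\bigl[\tau_R(R+|y|+\bar\alpha)+\ell^2(R/\delta)^{1/2}\bigr].
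\]
We have
\[
\int_\delta^\infty\frac{\tau_R}{R}\,dR=4p\ell,\qquad
\int_\delta^\infty\frac{\tau_R}{R^2}\,dR\le\frac{2\ell}\delta,\qquad
\int_\delta^\infty\frac{\ell^2(R/\delta)^{1/2}}{R^2}\,dR=\frac{2\ell^2}\delta\le2\ell.
\]
So the actual errors contribute at most $Cp\ell+C(\ell/\delta)(|y|+\bar\alpha)$ through the integral in \eqref{eq:decomp}.

For the Gaussian errors, let $\omega(t)=\E[Z^2\1\{L|Z|\ge|t|\}]$. Then $\int\omega\le CL$ and $\int|t|\omega(t)\,dt\le CL^2$. Since $v_n\le L^2$, \eqref{eq:taylor} and \eqref{eq:third} give
\[
\sum_n\E|\calT\psi_{n,R}(\sqrt{v_n}Z)|
\le\int\omega(t)\sum_n\E\bigl[v_n|\psi_{n,R}'''(y+t)|\bigr]dt
\le CLR^{-3}(R+|y|+\bar\alpha).
\]
Their contribution is thus at most $CL\log S+C(L/\delta)(|y|+\bar\alpha)$. Also $L\log S\le p\ell$.

Because $\ell/\delta\le1/\kappa_1$, a sufficiently large $\kappa_1$ turns \eqref{eq:identity} into
\begin{equation}
|\alpha(y)-\Gamma|\le2|y|+C\Delta+\tfrac18(|y|+\bar\alpha)\qquad\text{for all }y.
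\label{eq:closed}
\end{equation}
Comparing $y$ with $0$ gives $\alpha(y)-3|y|\le\alpha(0)+C\Delta+\bar\alpha/4$. Taking the supremum proves the bound on $\bar\alpha$. Substituting it into \eqref{eq:closed} at $y=0$ gives $|\alpha(0)-\Gamma|\le\alpha(0)/4+C\Delta$. Both bounds on $\Gamma$ follow because $\alpha(0)\ge0$.
\end{proof}

We fix $\kappa_1$ as in this lemma from now on.

\subsection{An Upper Bound on the Optimum}

Let $u(x,b)=\bar\Phi(x,b,0)$ be the planner's value at the start of a block. A \emph{plan} chooses the actions of one block from the transitions observed in that block, without using charges. Let $\bar r,\bar\mu,\bar v$ be the block's total reward, forecast mean, and forecast variance, and let $x'$ be its last state. Backward induction in \eqref{eq:dp} shows that every plan started at $x$ satisfies
\begin{equation}
u(x,b)\ge\E\bigl[\bar r+u(x',b-\bar\mu+\sqrt{\bar v}Z)\bigr]\qquad\text{for all }b.
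\label{eq:plan}
\end{equation}
Equality holds at $b$ for the plan that follows the maximizers in \eqref{eq:dp} from $(x,b,0)$.

\begin{proposition}
\label{prop:opt}
$F^*\le u(x_0,B)+C\Delta+3\varepsilon$.
\end{proposition}

\begin{proof}
Let $U(x,b)$ be the optimal penalized value when each charge is $\hat\mu_e+\sqrt{\hat v_e}Z$ and is observed immediately. Both $U$ and $u$ are $1$-Lipschitz in $b$, by backward induction. We compare $F^*$ with $U$ and then $U$ with $u$.

Run any policy in the true penalized problem, and let $\rho_n$ be its reward through step $n$. Let $\calF_n$ be the history through that step, and let $\calF_n^-$ omit only $c_n$. Set
\begin{equation}
\xi_n=c_n-\hat\mu_{e_n},\qquad v_n=\hat v_{e_n},
\label{eq:errors}
\end{equation}
and put $f_n(y)=\rho_n+U(x_n,b_n+y)$ and $h_n(y)=f_n(y+\xi_n)$. The function $h_n$ does not involve $c_n$, and the Bellman inequality for $U$ gives $A_n\ge0$. By \eqref{eq:forecast}, $|d_n|\le\gamma$ and $|\theta_n|\le L\gamma+\gamma^2$, so \eqref{eq:bias} holds. The moment conditions of Lemma~\ref{lem:replace} follow from \eqref{eq:class}. Here $\Gamma=U(x_0,B)-\E F$, so that lemma yields $F^*\le U(x_0,B)+C\Delta$.

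For the second comparison, generate transitions from independent uniform variables, and let $W$ be an independent Brownian motion. Run the optimal policy for $U$ with charges $\hat\mu_{e_n}+W(V_n)-W(V_{n-1})$, where $V_n=\sum_{i\le n}\hat v_{e_i}$. Given the uniform variables, $V_n$ is determined by $W$ up to time $V_{n-1}$ and is a stopping time. By the strong Markov property, this run realizes the Gaussian problem and has expected payoff $U(x_0,B)$.

Keep the same actions and transitions, but recompute all charges with
\[
W'(t)=W(t+3\varepsilon^2)-W(3\varepsilon^2)
\]
in place of $W$. Divide the path into blocks. At the start of a block with clock value $V$, condition on the past transitions and on $W$ up to time $V+3\varepsilon^2$. This determines the recomputed balance. It also reveals every increment of $W$ that the policy can use in the block, so the block follows a plan. Given in addition the block's transitions, its recomputed noise is Gaussian with mean zero and variance $\bar v$, again by the strong Markov property. Applying \eqref{eq:plan} block by block shows that the recomputed payoff has expectation at most $u(x_0,B)$.

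The two payoffs differ by at most
\[
|W'(V_S)-W(V_S)|\le|W(V_S+3\varepsilon^2)-W(V_S)|+|W(3\varepsilon^2)|.
\]
The right side has mean $2\sqrt{6/\pi}\,\varepsilon\le3\varepsilon$. Thus $U(x_0,B)\le u(x_0,B)+3\varepsilon$.
\end{proof}

\subsection{The Payoff of the Dithered Policy}

\begin{proposition}
\label{prop:policy}
If $\kappa_2$ is a sufficiently large universal constant, Algorithm~\ref{alg:main} satisfies $\E F\ge u(x_0,B)-C\Delta$ in the true penalized problem.
\end{proposition}

\begin{proof}
We describe the same run by two profile sequences and then bound their common value of $\alpha(0)$.

\emph{Step 1: profiles indexed by blocks.} Number the blocks $j=1,\ldots,S$, adding empty blocks after termination. Let $\zeta_j$ be the dither of block $j$, and let $\bar\xi_j$ and $\bar v_j$ be the sums of \eqref{eq:errors} over it. Let $\bar\calF_j$ be the history through block $j$. Let $\bar\calF_j^-$ consist of $\bar\calF_{j-1}$, $\zeta_j$, and the transitions of block $j$. With reward, state, and true balance evaluated at the end of block $j$, put
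\[
\bar f_j(y)=\rho+u(x,b+y),\qquad \bar h_j(y)=\bar f_j(y+\bar\xi_j).
\]
The function $\bar h_j$ is $\bar\calF_j^-$-measurable. Define
\[
q_j=\E[G_{\bar v_j}\bar h_j\mid\bar\calF_{j-1},\zeta_j],\qquad D_j=\bar f_{j-1}-q_j.
\]
The block follows a plan that is optimal at the dithered balance. Hence \eqref{eq:plan} gives
\begin{equation}
D_j\ge0,\qquad D_j(\zeta_j)=0.
\label{eq:contact}
\end{equation}

Actions within a block ignore that block's charges. Given $\bar\calF_j^-$, these charges are therefore independent with laws $\nu_e$. For a block of $m$ steps, the conditional mean of $\bar\xi_j$ is at most $m\gamma$ in absolute value, and its conditional second moment is within $mL\gamma+(m\gamma)^2$ of $\bar v_j$. Since $SL\gamma+(S\gamma)^2\le\delta^2$, condition \eqref{eq:bias} holds. We have a profile sequence with $\bar v_j\le3\varepsilon^2$ and $\bar A_j=\E[D_j\mid\bar\calF_{j-1}]$.

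\emph{Step 2: profiles indexed by steps.} Use \eqref{eq:errors} and the step filtration, revealing each dither in $\calF_n^-$ at the first step $n$ of its block. At a block boundary or after termination, let $f_n(y)=\rho_n+u(x_n,b_n+y)$. Strictly inside a block, let
\[
f_n(y)=\rho_n+\E\bigl[r'+u(x',b_n+y-\mu'+\sqrt{v'}Z)\bigm|\calF_n\bigr].
\]
Here $r',\mu',v'$ are the sums of rewards and forecasts over the rest of the block, and $x'$ is its last state. The conditional law of these quantities does not depend on $c_n$. Thus $h_n(y)=f_n(y+\xi_n)$ is $\calF_n^-$-measurable. By the tower property and $G_sG_t=G_{s+t}$, we have $A_n=\bar A_j$ when step $n$ opens block $j$, and $A_n=0$ otherwise.

The two sequences therefore have the same $\alpha$ and $\bar\alpha$. Lemma~\ref{lem:replace}, applied to the step sequence, gives
\begin{equation}
\bar\alpha\le2\alpha(0)+C\Delta<\infty,\qquad u(x_0,B)-\E F\le2\alpha(0)+C\Delta.
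\label{eq:reduce}
\end{equation}

\emph{Step 3: using the dither.} In the sums below, block $j$ is included only on the event that it is nonempty, which belongs to $\bar\calF_{j-1}$. Let $\zeta'\sim\chi$ be independent of the run. Given $\bar\calF_{j-1}$, the variables $\zeta'$ and $\zeta_j$ have the same law. Together with \eqref{eq:contact}, this yields
\[
\alpha(0)=\E\sum_j\bigl[\bar f_{j-1}(\zeta')-q_j(\zeta')\bigr]=\E\sum_j\bigl[q_j(\zeta_j)-q_j(\zeta')\bigr].
\]
Let $\Lambda=2G_{\varepsilon^2}-G_{2\varepsilon^2}$ and write
\[
q_j=\Lambda\bar f_{j-1}-\Lambda D_j+(I-\Lambda)q_j.
\]
The first function is $\bar\calF_{j-1}$-measurable, so it contributes zero. Since $|\zeta_j|,|\zeta'|\le\delta$,
\begin{equation}
\alpha(0)\le2\delta\,\E\sum_j\Bigl[\sup_{|y|\le\delta}|(\Lambda D_j)'(y)|+\sup_{|y|\le\delta}|((I-\Lambda)q_j)'(y)|\Bigr].
\label{eq:dither}
\end{equation}
The first supremum is at most $C\varepsilon^{-2}\int e^{-|z|/\varepsilon}D_j(z)\,dz$. By \eqref{eq:average}, its expected sum is at most $C(1+\bar\alpha/\varepsilon)$.

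For the second supremum, Jensen's inequality lets us replace $q_j$ by $G_{\bar v_j}\bar h_j$. Only the last nonempty block can have $\bar v_j<2\varepsilon^2$, and it contributes at most $4$ because $\bar h_j$ is $1$-Lipschitz. For a block with $\bar v_j\ge2\varepsilon^2$, the identity $I-\Lambda=(I-G_{\varepsilon^2})^2$ gives
\[
\bigl((I-\Lambda)G_{\bar v_j}\bar h_j\bigr)'
=\frac14\int_0^{\varepsilon^2}\!\!\int_0^{\varepsilon^2}G_{s+t+\bar v_j-\varepsilon^2}\,(G_{\varepsilon^2}\bar h_j)^{(5)}\,ds\,dt.
\]
The index $s+t+\bar v_j-\varepsilon^2$ lies in $[\varepsilon^2,4\varepsilon^2]$. For $|y|\le\delta$, this expression is therefore bounded in absolute value by
\[
C\varepsilon\int e^{-|z|/\varepsilon}\,\bar v_j|(G_{\varepsilon^2}\bar h_j)^{(5)}(z)|\,dz.
\]
Apply Lemma~\ref{lem:smooth} to the block sequence with $k=\varphi_{\varepsilon^2}$. The expected sum of these bounds is again at most $C(1+\bar\alpha/\varepsilon)$.

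Combining \eqref{eq:dither} with \eqref{eq:reduce} now gives
\[
\alpha(0)\le C\delta+\frac{C}{\kappa_2}\bar\alpha\le C\Delta+\frac{C}{\kappa_2}\alpha(0).
\]
Choose $\kappa_2$ so that the last coefficient is at most $1/2$. Then $\alpha(0)\le C\Delta$, and \eqref{eq:reduce} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:soft} and Propositions~\ref{prop:opt} and~\ref{prop:policy} give
\[
\OPT-\E[\Solved]\le\ell+F^*-\E F\le\ell+C\Delta+3\varepsilon\le C(p\ell+S\gamma).
\]
Bounded charges satisfy \eqref{eq:class} for every $p$, and $p=\max\{2,\log S\}$ makes $S^{1/p}\le3$.
\end{proof}

\subsection{Forecasts from One-Bit Labels}

\begin{corollary}
\label{cor:bit}
Take an instance in $\mathcal I(S,\infty,L)$ with $Q$ transitions. Suppose each transition has $n$ independent warm-start charges. Each charge $c$ is reported only as $Y=\1\{c>\tau\}$, where the known threshold $\tau$ is drawn independently and uniformly from $[0,L]$. With forecasts computed from these bits, \algname{} has expected loss at most
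\[
CL\Bigl(\log S+S\sqrt{\log(SQ)/n}\Bigr).
\]
\end{corollary}

\begin{proof}
We have $\E[LY]=\E c$ and $\E[2L\tau Y]=\E c^2$. Put $t=\sqrt{\log(4SQ)/(2n)}$. By Hoeffding's inequality, with probability at least $1-1/S$ the two sample averages are within $Lt$ and $2L^2t$ of their means for every transition. Let $\hat\mu_e$ be the first average. Let $\hat v_e$ be the second minus $\hat\mu_e^2$, clipped to $[0,L^2]$. On this event, \eqref{eq:forecast} holds with $\gamma=4Lt$ and Theorem~\ref{thm:upper} applies. The complementary event adds at most $1$ to the expected loss.
\end{proof}

\section{Order Tightness and the Value of Coarser Summaries}
\label{app:lower}

\subsection{Formal Minimax Theorem}

\begin{theorem}[Minimax value of cost information]
\label{thm:minimax}
Fix $L\ge3$, $1<p\le\infty$, and $J\ge1$. Let $\mathcal R_{p,J}(S)$ be the infimum of $\Loss_p(S,\Psi)$ over continuous summaries with values in $\R^J$. Implicit constants may depend on $L,p,J$.
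\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\mathcal R_{p,1}(S)=\Theta(S^{\max\{1/p,1/2\}})$, and the mean attains this order.
\item If $J\ge2$ and $p<\infty$, then $\mathcal R_{p,J}(S)=\Theta(S^{1/p})$. This order is attained by the mean for $p\le2$ and by the mean and variance for $p\ge2$. If $J\ge2$ and $p=\infty$, then $\mathcal R_{p,J}(S)=O(\log S)$.
\item There is a universal $\kappa_0>0$ such that every $J$-threshold summary has loss at least $\kappa_0S/J-C$. If the exact mean is also reported, the loss is at least $\kappa_0\sqrt S/J^3-C$. For $p=\infty$, equally spaced thresholds have loss at most $L+LS/J$.
\end{enumerate}
The lower bounds hold with two models that always succeed and one call per task.
\end{theorem}

\subsection{Indistinguishable Models}

All lower bounds use one construction. Suppose that $\nu^+$ and $\nu^-$ are admissible laws on $[1,\infty)$ with $\Psi(\nu^+)=\Psi(\nu^-)$, and let $\nu^0$ be their equal mixture. On each of the first $m$ of $S$ tasks, one model has law $\nu^+$ and the other has law $\nu^-$. On later tasks, both charge $1$. Let $\mathrm{val}(\nu)$ be the expected number of tasks solved when the first $m$ charges are independent with law $\nu$. Then, at every budget,
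\begin{equation}
\Loss_p(S,\Psi)\ge\max\{\mathrm{val}(\nu^+),\mathrm{val}(\nu^-)\}-\mathrm{val}(\nu^0).
\label{eq:hidden}
\end{equation}
Indeed, all $2^m$ assignments of laws to models give the router the same input. Under a uniformly random assignment, its first $m$ charges are independent with law $\nu^0$, whatever it does. Some assignment therefore holds it to $\mathrm{val}(\nu^0)$, while an informed policy can always choose its preferred law. The construction uses task-specific laws, so past charges reveal nothing about later assignments.

\begin{lemma}[Both moments are necessary]
\label{lem:pair}
If $\nu^\pm$ are supported on $[1,3]$, have means $\mu_\pm$ and variances $\sigma_\pm^2$, and satisfy $\Psi(\nu^+)=\Psi(\nu^-)$, then
\[
\Loss_p(S,\Psi)\ge C^{-1}\bigl(S|\mu_+-\mu_-|+\sqrt S\,|\sigma_+^2-\sigma_-^2|\bigr)-C.
\]
\end{lemma}

\begin{proof}
Take $m=S$. For a law $\nu$ on $[1,3]$ with mean $\mu$ and variance $\sigma^2$, let $Y$ be the sum of $S$ independent charges. The charges of the unserved tasks sum to between $(Y-B)_+-3$ and $(Y-B)_+$. Whether a task is unserved is independent of its own charge. Hence
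\[
\mathrm{val}(\nu)=S-\E(Y-B)_+/\mu+O(1).
\]
The mean central limit theorem \cite{goldstein} bounds the Wasserstein-$1$ distance between $Y-S\mu$ and $\sigma\sqrt SZ$ by $\E|c-\mu|^3/\sigma^2\le2$. Thus $\E(Y-S\mu)_+=\sigma\sqrt{S/(2\pi)}+O(1)$, which is also true when $\sigma=0$. All $O(1)$ terms here are universal.

Put $d=|\mu_+-\mu_-|$, and let $\mu_0,\sigma_0^2$ be the moments of $\nu^0$. At $B=S$ we have $\mathrm{val}(\nu)=S/\mu+O(1)$. So \eqref{eq:hidden} gives a loss of at least $Sd/18-C$.

Now suppose $\sigma_-\le\sigma_+$ and take $B=S\mu_0$. Since $|\mu_--\mu_0|=d/2$, all means are at least $1$, and all standard deviations are at most $1$,
\[
\mathrm{val}(\nu^-)-\mathrm{val}(\nu^0)\ge\frac{\sigma_0-\sigma_-}{\mu_0}\sqrt{\frac S{2\pi}}-Sd-C.
\]
Moreover, $\sigma_0^2\ge(\sigma_+^2+\sigma_-^2)/2$ implies $\sigma_0-\sigma_-\ge(\sigma_+^2-\sigma_-^2)/4$. Adding $36$ times the first loss bound to the second proves the claim.
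\end{proof}

\begin{lemma}[Rare long responses]
\label{lem:rare}
Let $1<p<\infty$ and $m=\lfloor S/2\rfloor$, and suppose $D=\lfloor m^{1/p}/(J+1)\rfloor\ge1$. Every continuous summary with values in $\R^J$ has loss at least $D/[512(J+1)^3]$.
\end{lemma}

\begin{proof}
Put $\eta=1/[32(J+1)^2]$. For $\beta\in[-1,1]^{J+1}$, let $\nu_\beta$ assign probability
\[
\pi_i=\frac{\eta(1+\beta_i)}{2m(J+1)}
\]
to the charge $1+iD$ for $i=1,\ldots,J+1$, and the remaining probability to $1$. Then $m\sum_i\pi_i\le\eta$ and $\|c\|_p\le1+(J+1)D(\eta/m)^{1/p}\le2$.

The Borsuk--Ulam theorem states that a continuous map from a $J$-sphere to $\R^J$ agrees at some pair of antipodes. Apply it to the boundary of the cube. We obtain $\beta$ with $\max_i|\beta_i|=1$ and $\Psi(\nu_\beta)=\Psi(\nu_{-\beta})$. The equal mixture of these two laws is $\nu_0$.

Let $s_k=\sum_i\beta_i(i-k)_+$. Then $\beta_i=s_{i-1}-2s_i+s_{i+1}$, and $s_k=0$ for $k>J$. So some $k\in\{0,\ldots,J\}$ has $|s_k|\ge1/4$. Replacing $\beta$ by $-\beta$ if needed, assume $s_k\le-1/4$. Set $B=S+kD$.

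Call a response long if its charge exceeds $1$. With no long response, every task is served. With exactly one, of charge $1+iD$, exactly $(i-k)_+D$ tasks are unserved. This uses that the long response is among the first $m$ tasks and that $(J+1)D\le S-m$. The probability of this event is between $(1-\eta)m\pi_i$ and $m\pi_i$. On every path, the number of unserved tasks is at most $\sum_s(c_s-1)$. Paths with several long responses therefore contribute at most $\eta^2(J+1)D$ in expectation. It follows that, at every point of the cube,
\[
\Bigl|S-\mathrm{val}(\nu_\beta)-mD\sum_i\pi_i(i-k)_+\Bigr|\le\eta^2(J+1)D.
\]
Consequently,
\[
\mathrm{val}(\nu_\beta)-\mathrm{val}(\nu_0)\ge\frac{\eta D}{8(J+1)}-2\eta^2(J+1)D=\frac{D}{512(J+1)^3},
\]
and \eqref{eq:hidden} completes the proof.
\end{proof}

\subsection{Proof of the Minimax Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.} Theorem~\ref{thm:upper} with $\gamma=0$ covers the mean and variance. For the mean alone, let $q=\min\{p,2\}$, and let $F^\circ$ be the payoff \eqref{eq:soft} with every charge replaced by its mean. Charges do not affect transitions, so a policy that ignores them maximizes $\E F^\circ$. It can be computed from the means. The von Bahr--Esseen inequality \cite{vbe} states that martingale differences satisfy $\E|\sum_s\xi_s|^q\le2\sum_s\E|\xi_s|^q$ for $1\le q\le2$. With $\xi_s=c_s-\mu_{e_s}$, it gives $\E|F-F^\circ|\le4LS^{1/q}$ under every policy. By Lemma~\ref{lem:soft}, the loss is at most $9LS^{1/q}$.

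For bounded charges, the exceedance probabilities at $0,L/J,\ldots,(J-1)L/J$ determine the law of each charge rounded up to a multiple of $L/J$. Run the optimal penalized policy for the rounded charges, rounding each charge as it is observed. Seeing the unrounded charges cannot improve the rounded objective, and rounding lowers every payoff by between $0$ and $LS/J$. Lemma~\ref{lem:soft} bounds the loss by $L+LS/J$.

\emph{Continuous summaries.} Lemma~\ref{lem:rare} gives $\Omega(S^{1/p})$ for every fixed $J$ and finite $p$. For $J=1$, consider the laws on $\{1,2,3\}$ with probabilities
\[
\bigl(\tfrac13-s+t,\ \tfrac13-2t,\ \tfrac13+s+t\bigr),\qquad \max\{|s|,|t|\}=\tfrac1{12}.
\]
Their means are $2+2s$ and their variances are $\frac23+2t-4s^2$. By the Borsuk--Ulam theorem, $\Psi$ agrees at some pair $\pm(s,t)$. These two laws differ by $4|s|$ in mean and by $4|t|$ in variance. Lemma~\ref{lem:pair} gives $\Omega(\sqrt S)$. This proves (i) and (ii).

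\emph{Threshold summaries.} Ask the $J$ questions of the uniform law on $[1,2]$, and mark each queried edge or returned quantile. The marks divide $[1,2]$ into at most $J+1$ intervals, with lengths $w_i$. Any positive density on $[1,2]$ that gives mass $w_i$ to the $i$th interval produces the same answers, and hence the same questions.

Let $\nu^-$ have density $3/2$ on the left half of each interval and $1/2$ on the right half, and let $\nu^+$ reverse these values. Their means differ by $\sum_iw_i^2/4\ge1/[4(J+1)]$. Lemma~\ref{lem:pair} gives the first bound in (iii).

If the mean is also reported, modify only a longest interval, of length $w\ge1/(J+1)$. Let $\nu^-$ have density $3/2$ on its middle half and $1/2$ on its outer quarters, and let $\nu^+$ reverse these values. Both laws have mean $3/2$, and their variances differ by $w^3/16$. Lemma~\ref{lem:pair} gives the second bound.
\end{proof}

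\end{document}
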